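\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EI}{\mathbb{E}_{I}}
\newcommand{\Ek}{\mathbb{E}_{I_k}}
\newcommand{\sumk}{\sum_{k\in[K]}}
\newcommand{\TN}{\mathcal{T}_N}
\newcommand{\BN}{\mathcal{B}_N}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Elementary Proof for\\ Dyadic Double/Debiased Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chiang, Ma, Rodrigue and Sasaki on double/debiased machine learning with dyadic data and nonlinear scores. One inequality, proved by randomly matching nodes and flipping signs, replaces the empirical process and $U$-process theory of the original argument. Under the original assumptions we obtain both linear representations, the normal limit and consistent variance estimation, with the original remainder rate and uniformity. One clause of the theorem, which estimates the Jacobian by differentiating the sample score, is false as printed. We give a counterexample and prove the clause under a continuity condition met by linear and logit scores. With a difference quotient in place of the derivative, no added condition is needed.
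\end{abstract}

\section{Introduction}

Data on trade agreements, friendships and other links are indexed by pairs of nodes, and two observations may be dependent whenever they share a node. \citet*[henceforth CMRS]{CMRS} extend double/debiased machine learning (DML) to such data. Their main result, Theorem 1, says that an estimator based on a nonlinear Neyman orthogonal score is asymptotically linear and normal at rate $\sqrt N$, where $N$ is the number of nodes.

CMRS first treat linear scores and then reduce the nonlinear case to the linear one. The reduction applies a local maximal inequality twice, once for a preliminary rate and once on a shrinking class of functions. That inequality comes from splitting the dyadic empirical process into three parts, which are bounded by results of \citet{CCK14}, \citet{CK20} and \citet{CFU24}.

Our proof uses none of these results. For a suitably scaled class of functions, we show directly that the dyadic sample mean $\EI f$ and the population mean $Pf$ satisfy
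\begin{equation}\label{eq:idea}
|\EI f-Pf|+\EI f^2\le 3Pf^2+(\text{a small random term that does not depend on }f).
\end{equation}
When $f$ is an increment of the score, $Pf^2$ is at most quadratic in the parameter error. The sampling error therefore has the same form as the Taylor remainder, over the whole parameter space, and no shrinking class is needed. The term $\EI f^2$ on the left handles the variance estimator. Proving \eqref{eq:idea} takes Jensen's inequality, one finite net and the bound $\cosh x\le e^{x^2/2}$. There is no chaining, contraction or decoupling, and no separate treatment of linear scores. Apart from elementary inequalities and calculus, we quote only Lyapunov's central limit theorem and the Aldous--Hoover--Kallenberg representation. The latter is already needed to state the theorem.

There is one clause that we do not prove as printed, because it is false. CMRS estimate the Jacobian by the derivative of the sample score, although their assumptions restrict only derivatives of the population score. Proposition \ref{prop:counter} shows that the resulting $t$-statistic need not be asymptotically normal. Parts (ii) and (iii) of Theorem \ref{thm:main} give two repairs.

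\medskip
{\bf 1.1. Relation to the Econometrics Literature:}
The framework of CMRS builds on \citet{BCCW18} and \citet{CCDDHNR18}. Like those papers, we compare the estimator with the root of the linearized equation, a device found in \citet{PP89}. The projection onto nodes is due to \citet{H48}; see \citet{S76} for exchangeable arrays. Estimating its variance from node averages goes back to \citet{Sen60}. Numerical Jacobians are studied by \citet[Section 7.3]{NM94} and \citet{HMN15}.

\citet{DDG21} prove uniform limit theorems for exchangeable arrays and apply them to Z-estimators, with function classes that do not change with $N$. The closest later work we know is \citet{CC26}, who study DML without cross fitting by developing global and local maximal inequalities. They consider separately exchangeable arrays and scores that are smooth in the target parameter, so their result does not cover the present theorem. They also impose a H\"older condition on the derivative of the score, similar to the condition in our part (iii).

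\medskip
{\bf 1.2. Relation to the Statistical Learning Literature:}
The two ideas behind \eqref{eq:idea} are known. Writing an average over pairs as a mixture of independent averages is the device of \citet[Section 5]{H63}, whose bound \citet{DDG21} extend to exchangeable arrays. Subtracting a compensating term instead of localizing is the method of shifted or offset processes \citep{W03,LM12,LRS15,ZH16}. In particular, our symmetrization and our bound for a finite class adapt arguments of \citet{LRS15}. Our contribution is to combine these ideas in one inequality that yields the rate, the linearization and the variance estimator for dyadic DML.

\section{The Dyadic DML Estimator}

This section recalls the setting of CMRS. Write $[N]=\{1,\dots,N\}$. The data are $W_{ij}$ for distinct $i,j\in[N]$, and their law $P$ belongs to a set $\mathcal P_N$. For a function $f$ and a set of nodes $I$, put
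\[
Pf=\E[f(W_{12})],\qquad \EI f=\frac1{|I|(|I|-1)}\sum_{i,j\in I,\ i\ne j}f(W_{ij}).
\]

\subsection{The Model}

The score $\psi_{\theta,\eta}=\psi(\cdot;\theta,\eta)$ takes values in $\mathbb R^d$, with $d$ fixed. The target $\theta$ lies in $\Theta\subset\mathbb R^d$, and the nuisance parameter $\eta$ lies in a convex subset $T$ of a normed space. Let $m(\theta,\eta)=P\psi_{\theta,\eta}$. The true values satisfy $m(\theta_0,\eta_0)=0$, and we abbreviate $\psi_0=\psi_{\theta_0,\eta_0}$.

\begin{example}[Logit Link Formation]\label{ex:logit}
In the application of CMRS, a link indicator $Y$ has conditional mean $\Lambda(D\theta_0+X'\beta_0)$, where $\Lambda$ is the logistic function. With $W=(Y,D,X)$ and $\eta=(\beta,\gamma)$, the score is $\psi(W;\theta,\eta)=\{Y-\Lambda(D\theta+X'\beta)\}(D-X'\gamma)$.
\end{example}

\subsection{The Cross Fitting and the Variance Estimators}

Fix $K$. Independently of the data, split $[N]$ into folds $I_1,\dots,I_K$ whose sizes $n_k$ satisfy $|n_k-N/K|\le K$. Let $\hat\eta_k$ be computed from the dyads with both nodes outside $I_k$, and set
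\[
\hat\Psi(\theta)=\frac1K\sumk\Ek\psi_{\theta,\hat\eta_k}.
\]
The estimator is any measurable $\tilde\theta\in\Theta$ with
\begin{equation}\label{eq:def}
\|\hat\Psi(\tilde\theta)\|\le\inf_{\theta\in\Theta}\|\hat\Psi(\theta)\|+\epsilon_N,\qquad \epsilon_N=o(\delta_NN^{-1/2}),
\end{equation}
where $\delta_N$ is introduced in the next section. For $i,j\in I_k$ write $\hat\psi_{ij}=\psi(W_{ij};\tilde\theta,\hat\eta_k)$, and define
\begin{equation}\label{eq:gammahat}
\hat h_i=\frac1{n_k-1}\sum_{j\in I_k\setminus\{i\}}(\hat\psi_{ij}+\hat\psi_{ji}),\qquad
\hat\Gamma=\frac1K\sumk\frac{n_k-1}{n_k^2}\sum_{i\in I_k}\hat h_i\hat h_i'.
\end{equation}
Multiplying out $\hat h_i\hat h_i'$ gives exactly the four triple sums by which CMRS define $\hat\Gamma$. We consider two estimators of the Jacobian,
\[
\hat J=\partial_{\theta'}\hat\Psi(\tilde\theta),\qquad
\check Je_l=\sqrt N\{\hat\Psi(\tilde\theta+N^{-1/2}e_l)-\hat\Psi(\tilde\theta)\}\quad(l\in[d]),
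\]
where $e_l$ is the $l$-th unit vector. The first is that of CMRS. The corresponding variance estimators are $\hat\sigma^2=\hat J^{-1}\hat\Gamma(\hat J^{-1})'$ and $\check\sigma^2=\check J^{-1}\hat\Gamma(\check J^{-1})'$. They may be given arbitrary values when these formulas are undefined. Matrix square roots are symmetric and positive semidefinite.

\section{Theory of the Dyadic DML Estimator}

Fix positive constants $c_0,c_1,C_0$ and $q\in(2,\infty)$. Take positive sequences with $v_N,B_{1N},B_{2N}\ge1$ and $a_N\ge N\vee D_N$, and positive sequences $\delta_N,\Delta_N,\tau_N\to0$ with $\delta_N\ge N^{-1/2}$. Put $\lambda_N=\delta_NN^{-1/2}$. The symbol $\lesssim$ hides constants that do not depend on $N$, $P$, $\theta$ or $\eta$. We write $\|\cdot\|_{Q,r}$ for the $L^r(Q)$ norm and $\mathcal N(\calF,Q,\varepsilon)$ for the number of closed $L^2(Q)$ balls of radius $\varepsilon$ needed to cover $\calF$. Suprema over $Q$ run over finitely supported probability measures. A class is pointwise measurable if each member is a pointwise limit of a sequence from a fixed countable subclass.

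The following are Assumptions 1--3 of CMRS. They are imposed for all $N\ge4$ and $P\in\mathcal P_N$, with a nonrandom set $\TN\subset T$ that contains $\eta_0$.

\begin{assumption}[Sampling]\label{a:1}
The data are part of an infinite array $(W_{ij})_{i\ne j}$ of random vectors whose law is invariant under relabeling of the nodes. Subarrays on disjoint sets of nodes are independent.
\end{assumption}

\noindent
By the Aldous--Hoover--Kallenberg representation \citep[Theorem 7.22 and Lemma 7.35]{K05}, such an array can be realized as $W_{ij}=\kappa(U_i,U_j,U_{\{i,j\}})$, where $\kappa$ is measurable and all the $U$'s are independent and uniform on $[0,1]$. We use this realization and adjoin an unobserved node $0$.

\begin{assumption}[Identification and Orthogonality]\label{a:2}${}$
\begin{enumerate}[(i)]
\item $\Theta$ contains the ball $\BN$ with center $\theta_0$ and radius $c_1N^{-1/2}\log N$.
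\item $m$ is twice continuously Gateaux differentiable.
\item The singular values of $J_0=\partial_{\theta'}m(\theta_0,\eta_0)$ lie in $[c_0,c_1]$, and $2\|m(\theta,\eta_0)\|\ge\|J_0(\theta-\theta_0)\|\wedge c_0$ on $\Theta$.
\item $\|\partial_r m(\theta_0,\eta_0+r(\eta-\eta_0))|_{r=0}\|\le\lambda_N$ for $\eta\in\TN$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Regularity and Rates]\label{a:3}${}$
\begin{enumerate}[(i)]
\item The class $\calF_1$ of coordinates of $\psi_{\theta,\eta}$, for $\theta\in\Theta$ and $\eta\in\TN$, is pointwise measurable. It has a measurable envelope $F_1$ with $\|F_1\|_{P,q}\le D_N$ and
\[
\sup_Q\log\mathcal N(\calF_1,Q,\varepsilon\|F_1\|_{Q,2})\le v_N\log(a_N/\varepsilon),\qquad 0<\varepsilon\le1.
\]
\item $c_0\le\|f\|_{P,2}\le C_0$ for $f\in\calF_1$.
\item $P(\hat\eta_k\in\TN)\ge1-\Delta_N$ for each $k$.
\item For $r\in[0,1)$, $\theta\in\Theta$ and $\eta\in\TN$,
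\begin{enumerate}[(a)]
\item $P\|\psi_{\theta,\eta}-\psi_0\|^2\lesssim\|\theta-\theta_0\|^2\vee\|\eta-\eta_0\|^2$,
\item $\|\partial_r m(\theta,\eta_0+r(\eta-\eta_0))\|\le B_{1N}\|\eta-\eta_0\|$,
\item $\|\partial_r^2m(\theta_0+r(\theta-\theta_0),\eta_0+r(\eta-\eta_0))\|\le B_{2N}(\|\theta-\theta_0\|^2\vee\|\eta-\eta_0\|^2)$.
\end{enumerate}
\item $\|\eta-\eta_0\|\le\tau_N$ for $\eta\in\TN$.
\item The eigenvalues of $\Gamma=\E[\{\psi_0(W_{12})+\psi_0(W_{21})\}\{\psi_0(W_{13})+\psi_0(W_{31})\}']$ are at least $c_0$.
\item The sequences obey
\[
\sqrt{v_N\log a_N/N}\le C_0\tau_N,\qquad N^{-1/2+1/q}v_ND_N\log a_N\le C_0\delta_N,\qquad \sqrt NB_{1N}^2B_{2N}\tau_N^2\le C_0\delta_N.
\]
\end{enumerate}
\end{assumption}

\noindent
We read these conditions as the proof in CMRS does. Vector-valued classes are treated coordinate by coordinate. Differentiability holds along the closed segments in Assumption \ref{a:3} (iv), so that Taylor's formula applies there. In (iv)(c), CMRS print $\eta+r(\eta-\eta_0)$ but use $\eta_0+r(\eta-\eta_0)$.

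None of the conditions involves $\partial_{\theta'}\psi$. When this derivative exists and is continuous in $\theta$ on $\BN$, we measure its oscillation by
\[
\Omega_\eta(w)=\sup_{\theta_1,\theta_2\in\BN}\|\partial_{\theta'}\psi(w;\theta_1,\eta)-\partial_{\theta'}\psi(w;\theta_2,\eta)\|,\qquad
\omega_N=\sup_{P\in\mathcal P_N}\sup_{\eta\in\TN}P\Omega_\eta .
\]

\begin{theorem}[Dyadic DML for Nonlinear Scores]\label{thm:main}
Let $\sigma^2=J_0^{-1}\Gamma(J_0^{-1})'$ and $\bar\psi=-\sigma^{-1}J_0^{-1}\psi_0$. Under Assumptions \ref{a:1}--\ref{a:3}, the following hold uniformly over $P\in\mathcal P_N$.
\begin{enumerate}[(i)]
\item The estimator satisfies
\begin{align}
\sqrt N\sigma^{-1}(\tilde\theta-\theta_0)
&=\frac{\sqrt N}K\sumk\Ek\bar\psi+O_P(\delta_N)\notag\\
&=\frac1{\sqrt N}\sum_{i=1}^N\E[\bar\psi(W_{i0})+\bar\psi(W_{0i})\mid U_i]+O_P(\delta_N)\leadsto N(0,I_d).\label{eq:main}
\end{align}
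\item We have $\hat\Gamma=\Gamma+O_P(\delta_N)$ and $\check J=J_0+O_P(\delta_N)$. Display \eqref{eq:main} remains true with $\check\sigma$ in place of $\sigma$ on the left.
\item If $\psi$ is continuously differentiable in $\theta$ on $\BN$ and $\omega_N\to0$, then $\hat J=J_0+O_P(\delta_N+\omega_N)$. Display \eqref{eq:main} then remains true with $\hat\sigma$ on the left and remainders $O_P(\delta_N+\omega_N)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sec:proof}. Part (i) is the first assertion of Theorem 1 of CMRS. Their second assertion is that $\hat\sigma$ may be used with no condition on $\omega_N$, and we examine it next.

\section{Application to Jacobian Estimation}

\subsection{Linear and Logit Scores}

If the score is linear in $\theta$, then $\omega_N=0$. In Example \ref{ex:logit}, the second derivative of $\Lambda$ is at most one in absolute value, so
\[
\Omega_\eta(W)\le 2c_1N^{-1/2}(\log N)\,D^2|D-X'\gamma|.
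\]
In their Section 4.2, CMRS assume that $\|\gamma_0\|$ and $\sup_{\|u\|=1}\E[\{(D,X')u\}^4]$ are bounded. H\"older's inequality and Assumption \ref{a:3} (v) and (vii) then give $\omega_N\lesssim N^{-1/2}\log N\lesssim\delta_N$. For both kinds of score, part (iii) therefore justifies the original variance estimator with the original remainder rate.

\subsection{A Counterexample}

A score can carry a small and rapid oscillation that has mean zero. Assumptions \ref{a:1}--\ref{a:3} do not restrict its frequency, but its derivative enters $\hat J$.

\begin{proposition}\label{prop:counter}
There is a model with $d=1$, a single law $P$ and a bounded score that is infinitely differentiable in $\theta$, with the following property. Assumptions \ref{a:1}--\ref{a:3} hold and $\hat\Psi$ has a root, but for no choice of root $\tilde\theta$ does $\sqrt N\hat\sigma^{-1}(\tilde\theta-\theta_0)$ converge in law to $N(0,1)$.
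\end{proposition}

\noindent
The construction is in Appendix \ref{sec:counter}.

\section{Summary and Discussions}

The asymptotic theory of dyadic DML follows from one offset inequality and the classical projection onto nodes. The proof also shows that some hypotheses can be relaxed. It works for every $q>2$, whereas the lemmas of CMRS take $q\ge4$. It uses the first inequality of Assumption \ref{a:3} (vii) only through $N^{-1/2}\lesssim\tau_N$. Finally, parts (i) and (ii) use nothing about $\hat\eta_k$ except Assumption \ref{a:3} (iii). They therefore hold with $K=1$ and a nuisance estimator computed from the full sample, in line with \citet{BCCW18} for independent data and \citet{CC26} for multiway clustering.

\appendix
\section*{Appendix}

\section{Lemmas for Dyadic Averages}\label{sec:lemmas}

Both lemmas hold under Assumption \ref{a:1} and are proved in Appendix \ref{sec:lemmaproofs}. The first is the precise form of \eqref{eq:idea}.

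\begin{lemma}[An Offset Inequality]\label{lem:offset}
Let $I\subset[N]$ and $n=\lfloor|I|/2\rfloor\ge1$. Let $\calF$ be a pointwise measurable class of real functions with envelope $F\in L^2(P)$. Suppose that $\sup_Q\log\mathcal N(\calF,Q,\varepsilon\|F\|_{Q,2})\le H$ for one value $\varepsilon>0$. Then
\[
\E\sup_{f\in\calF}\big\{|\EI f-Pf|+\EI f^2-3Pf^2\big\}\le\frac{9(H+\log2)}n+28\varepsilon\|F\|_{P,2}+3P[F^2\one\{F>1\}].
\]
\end{lemma}

The second is the classical projection. Put $\chi_{ij}=\psi_0(W_{ij})+\psi_0(W_{ji})$ and $h_i=\E[\chi_{i0}\mid U_i]$.

\begin{lemma}[Projection onto Nodes]\label{lem:proj}
Suppose that $P\psi_0=0$ and $P\|\psi_0\|^2<\infty$. The $h_i$ are i.i.d.\ with mean zero and covariance $\Gamma$. If $|I|=n\ge2$ and $i\in I$, then
\[
\E\Big\|\EI\psi_0-\frac1n\sum_{j\in I}h_j\Big\|^2\le\frac{2P\|\psi_0\|^2}{n(n-1)},\qquad
\E\Big\|\frac1{n-1}\sum_{j\in I\setminus\{i\}}\chi_{ij}-h_i\Big\|^2\le\frac{4P\|\psi_0\|^2}{n-1}.
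\]
\end{lemma}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
For uniformity, it suffices to argue along an arbitrary sequence $P=P_N\in\mathcal P_N$. Moments are computed given the partition. Put
\[
M=N^{1/q}D_N,\qquad L=v_N\log a_N\ge1,\qquad b_N=B_{1N}\tau_N .
\]
Assumption \ref{a:3} (i) and (ii) give $D_N\ge c_0$. Together with (vii), this yields
\begin{equation}\label{eq:rates}
M\to\infty,\qquad ML/\sqrt N\lesssim\delta_N,\qquad \lambda_N\lesssim N^{-1/2}\lesssim b_N,\qquad \tau_N^2\le b_N^2\le B_{2N}b_N^2\lesssim\lambda_N\le\delta_N^2 .
\end{equation}
The matrices $J_0$, $\Gamma$, $\sigma$ and their inverses are bounded, by Assumptions \ref{a:2} (iii) and \ref{a:3} (ii), (vi).

\bigskip\noindent\textbf{Step 1.} (The score at the truth)
Let $S=K^{-1}\sum_k\Ek\psi_0$. Since $1/(Kn_k)=1/N+O(N^{-2})$, Lemma \ref{lem:proj} gives
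\begin{equation}\label{eq:S}
\sqrt NS=\frac1{\sqrt N}\sum_{i=1}^Nh_i+O_P(N^{-1/2})=O_P(1).
\end{equation}
Jensen's inequality gives $\E\|h_1\|^q\lesssim D_N^q=M^q/N$, so $N^{1-q/2}\E\|h_1\|^q\lesssim(M/\sqrt N)^q\to0$. The i.i.d.\ vectors $-\sigma^{-1}J_0^{-1}h_i$ have identity covariance and are the summands in the second line of \eqref{eq:main}. By Lyapunov's theorem, their normalized sum converges in law to $N(0,I_d)$.

\bigskip\noindent\textbf{Step 2.} (A uniform bound)
For each fold $k$ and coordinate $l$, apply Lemma \ref{lem:offset} to the class $\{(f-\psi_{0,l})/(2M):f\in\calF_1\}$, with $F=F_1/M$, $\varepsilon=1/N$ and $H=2L$. This $H$ is allowed because $a_N\ge N$. As $PF^q\le1/N$, we have $\|F\|_{P,2}\le1$ and $P[F^2\one\{F>1\}]\le1/N$, so the bound in the lemma is $O(L/N)$. Each class contains zero, so each supremum is nonnegative. The sum $R$ of these $Kd$ suprema is therefore $O_P(L/N)$.

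Write $\phi_{\theta,\eta}=\psi_{\theta,\eta}-\psi_0$ and $t=\|\theta-\theta_0\|$. Multiplying by $4M^2$ and summing over $l$ shows that, for all $k$, $\theta\in\Theta$ and $\eta\in\TN$,
\[
2M\|\Ek\phi_{\theta,\eta}-m(\theta,\eta)\|+\Ek\|\phi_{\theta,\eta}\|^2\le3P\|\phi_{\theta,\eta}\|^2+4M^2R.
\]
Assumption \ref{a:3} (ii), (iv)(a) and (v) give $P\|\phi_{\theta,\eta}\|^2\lesssim(t^2\wedge1)+\tau_N^2$. By \eqref{eq:rates}, $MR=O_P(\lambda_N)$ and $M^2R=O_P(\delta_N^2)$. Hence
\begin{align}
\|\Ek\phi_{\theta,\eta}-m(\theta,\eta)\|&\lesssim(t^2\wedge1)/M+O_P(\lambda_N),\label{eq:lin}\\
\Ek\|\phi_{\theta,\eta}\|^2&\lesssim t^2+O_P(\delta_N^2).\label{eq:sq}
\end{align}
The $O_P$ terms do not depend on $(\theta,\eta)$, so random values may be substituted.

\bigskip\noindent\textbf{Step 3.} (Linearization)
From now on we work on the event that every $\hat\eta_k$ lies in $\TN$, which has probability at least $1-K\Delta_N$. For $\eta\in\TN$, Taylor's formula and Assumptions \ref{a:2} (iv) and \ref{a:3} (iv), (v) give
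\[
\|m(\theta,\eta)-m(\theta,\eta_0)\|\le b_N,\qquad
\|m(\theta,\eta)-J_0(\theta-\theta_0)\|\le\lambda_N+B_{2N}(t^2+\tau_N^2).
\]
Since $\hat\Psi(\theta)=S+K^{-1}\sum_k\Ek\phi_{\theta,\hat\eta_k}$, it follows from \eqref{eq:rates}--\eqref{eq:lin} that, uniformly over $\theta\in\Theta$,
\begin{align}
\|\hat\Psi(\theta)-m(\theta,\eta_0)\|&\lesssim(t\wedge1)/M+O_P(b_N),\label{eq:coarse}\\
\|\hat\Psi(\theta)-S-J_0(\theta-\theta_0)\|&\lesssim B_{2N}t^2+O_P(\lambda_N).\label{eq:fine}
\end{align}
The right side of \eqref{eq:fine} is $O_P(\lambda_N)$ whenever $t=O_P(b_N)$.

The point $\bar\theta=\theta_0-J_0^{-1}S$ is within $O_P(N^{-1/2})$ of $\theta_0$, so it lies in $\BN$ with probability tending to one. Thus \eqref{eq:fine} gives $\hat\Psi(\bar\theta)=O_P(\lambda_N)$, and \eqref{eq:def} gives $\hat\Psi(\tilde\theta)=O_P(\lambda_N)$. Put $\tilde t=\|\tilde\theta-\theta_0\|$. By Assumption \ref{a:2} (iii) and \eqref{eq:coarse},
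\[
c_0(\tilde t\wedge1)\le2\|m(\tilde\theta,\eta_0)\|\lesssim(\tilde t\wedge1)/M+O_P(b_N).
\]
As $M\to\infty$ and $b_N\to0$, we get $\tilde t=O_P(b_N)$. Now \eqref{eq:fine} at $\tilde\theta$ reads
\[
J_0(\tilde\theta-\theta_0)=-S+O_P(\lambda_N).
\]
With Step 1 this proves (i). In particular, $\tilde t=O_P(N^{-1/2})$.

\bigskip\noindent\textbf{Step 4.} (Estimation of $\Gamma$)
By Jensen's inequality, \eqref{eq:sq} and Lemma \ref{lem:proj},
\[
\frac1{n_k}\sum_{i\in I_k}\|\hat h_i-h_i\|^2\le8\Ek\|\phi_{\tilde\theta,\hat\eta_k}\|^2+\frac2{n_k}\sum_{i\in I_k}\Big\|\frac1{n_k-1}\sum_{j\in I_k\setminus\{i\}}\chi_{ij}-h_i\Big\|^2=O_P(\delta_N^2).
\]
Since $\E\|h_1\|^2\lesssim1$, the Cauchy--Schwarz inequality lets us replace $\hat h_i$ by $h_i$ in \eqref{eq:gammahat} at a cost of $O_P(\delta_N)$. Next split $h_ih_i'$ according to whether $\|h_i\|\le M$. Bounding the first part by its variance and the second by its mean gives
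\[
\E\Big\|\frac1{n_k}\sum_{i\in I_k}h_ih_i'-\Gamma\Big\|\le\Big(\frac{M^2\E\|h_1\|^2}{n_k}\Big)^{1/2}+\frac{2\E\|h_1\|^q}{M^{q-2}}\lesssim\frac M{\sqrt N}+\frac{M^2}N\lesssim\delta_N .
\]
Hence $\hat\Gamma=\Gamma+O_P(\delta_N)$.

\bigskip\noindent\textbf{Step 5.} (Estimation of $J_0$)
The points $\tilde\theta$ and $\tilde\theta+N^{-1/2}e_l$ are within $O_P(N^{-1/2})$ of $\theta_0$, so they lie in $\BN$ with probability tending to one. Applying \eqref{eq:fine} at both points and subtracting gives $\check J=J_0+O_P(\delta_N)$.

Under the hypothesis of (iii), the fundamental theorem of calculus gives, on the same event,
\[
\|(\check J-\hat J)e_l\|\le\frac1K\sumk\Ek\Omega_{\hat\eta_k}.
\]
The estimator $\hat\eta_k$ is independent of the dyads within $I_k$, so $\E[\one\{\hat\eta_k\in\TN\}\Ek\Omega_{\hat\eta_k}]\le\omega_N$. Thus $\hat J=J_0+O_P(\delta_N+\omega_N)$.

Finally, the map $(J,G)\mapsto\{J^{-1}G(J^{-1})'\}^{-1/2}$ is smooth for invertible $J$ and positive definite $G$, and $(J_0,\Gamma)$ stays in a compact subset of this domain. So $\check\sigma^{-1}=\sigma^{-1}+O_P(\delta_N)$ and, in case (iii), $\hat\sigma^{-1}=\sigma^{-1}+O_P(\delta_N+\omega_N)$. As $\sqrt N(\tilde\theta-\theta_0)=O_P(1)$, parts (ii) and (iii) follow.
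\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}\label{sec:counter}

\begin{proof}
Let $Y_i$ be independent uniform signs and $W_{ij}=(Y_i+Y_j)/2$. Take $K=2$ with folds as equal as possible, $\Theta=[-2,2]$, $T=[0,1]$, $\theta_0=\eta_0=0$, $\TN=[0,N^{-1/2}]$ and $\hat\eta_k=N^{-1/2}$. For $|w|\le1$ let
\[
\psi(w;\theta,\eta)=w-\theta+\frac{w\eta}{2\pi}\sin\Big(\frac{2\pi\theta}{\eta^2}\Big),
\]
where the last term is zero if $\eta=0$.

Here $m(\theta,\eta)=-\theta$, $J_0=-1$, $\Gamma=1$ and $|\psi_{\theta,\eta}-\psi_0|\le|\theta|+|\eta|$. Each $f\in\calF_1$ has the form $w\mapsto\alpha w-\theta$ with $|\alpha-1|\le1/(2\pi)$. Thus $\calF_1$ is pointwise measurable, $F_1=4$ is an envelope, and $\|f\|_{P,2}^2=\alpha^2/2+\theta^2\ge1/4$. A grid of mesh $2\varepsilon$ in $(\alpha,\theta)$ shows that $\mathcal N(\calF_1,Q,4\varepsilon)\le(4/\varepsilon)^2$. Assumptions \ref{a:1}--\ref{a:3} therefore hold with $c_0=1/2$, $c_1=1$, $q=5$, a large $C_0$, and
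\[
v_N=2,\quad a_N=N,\quad D_N=4,\quad B_{1N}=B_{2N}=1,\quad\tau_N=\sqrt{\log N/N},\quad\delta_N=\Delta_N=N^{-1/4}.
\]
A root of $\hat\Psi$ exists because $\hat\Psi(-2)>0>\hat\Psi(2)$.

Let $N$ be even, and put $\bar Y=N^{-1}\sum_iY_i$ and $Z_N=\sqrt N\bar Y$. Then
\[
\hat\Psi(\theta)=\bar Y-\theta+\frac{\bar Y}{2\pi\sqrt N}\sin(2\pi N\theta),\qquad
\partial_\theta\hat\Psi(\theta)=-1+Z_N\cos(2\pi N\theta).
\]
Since $N\bar Y$ is an integer, $\bar Y$ is a root. On the event $\{0<Z_N<1\}$ the function $\hat\Psi$ is strictly decreasing, so $\tilde\theta=\bar Y$ and $\hat J=Z_N-1$. On this event the $t$-statistic equals $Z_N(1-Z_N)\hat\Gamma^{-1/2}$, with $0<Z_N(1-Z_N)\le1/4$. Theorem \ref{thm:main} (ii) gives $\hat\Gamma\to1$ in probability. Writing $\Phi$ for the standard normal distribution function, we conclude that along even $N$
\[
\liminf P\big(0<\sqrt N\hat\sigma^{-1}\tilde\theta<1/2\big)\ge\Phi(1)-\Phi(0)>\Phi(1/2)-\Phi(0).\qedhere
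\]
\end{proof}

\section{Proofs of the Results in Appendix \ref{sec:lemmas}}\label{sec:lemmaproofs}

\subsection{Proof of Lemma \ref{lem:offset}}

\begin{proof}
By dominated convergence we may assume that $\calF$ is countable.

\bigskip\noindent\textbf{Step 1.} (Truncation)
Let $\calG=\{\pm f\one\{F\le1\}:f\in\calF\}$ and $\bar F=F^2\one\{F>1\}$. On $\{F>1\}$, both $|f|$ and $f^2$ are at most $\bar F$. The supremum in the lemma is therefore at most
\[
A+2\EI\bar F+P\bar F,\qquad\text{where}\quad A=\sup_{g\in\calG}\{\EI(g+g^2)-P(g+3g^2)\}.
\]
The last two terms have total mean $3P\bar F$. It remains to bound $\E A$.

\bigskip\noindent\textbf{Step 2.} (Matching and signs)
List the nodes of $I$ in a uniformly random order $\pi_1,\pi_2,\dots$, independent of the data, and put $V_l=W_{\pi_{2l-1}\pi_{2l}}$ for $l\in[n]$. These dyads share no nodes, so $V_1,\dots,V_n$ are i.i.d.\ copies of $W_{12}$. Given the data, each $V_l$ is a uniform draw from the dyads within $I$. Let $V_1^*,\dots,V_n^*$ be further i.i.d.\ copies of $W_{12}$, independent of everything else. For $g\in\calG$, write $x_l=g(V_l)$ and $y_l=g(V_l^*)$, and set
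\[
\xi_l(g)=(x_l+2x_l^2)-(y_l+2y_l^2),\qquad s_l(g)=x_l^2+y_l^2 .
\]
The difference $\xi_l(g)-s_l(g)=(x_l+x_l^2)-(y_l+3y_l^2)$ has conditional mean $\EI(g+g^2)-P(g+3g^2)$ given the data. Exchanging $V_l$ and $V_l^*$ preserves the joint law of the $2n$ points, reverses the sign of $\xi_l$ and leaves $s_l$ unchanged. Jensen's inequality followed by these exchanges gives
\[
\E A\le\frac1n\E\sup_{g\in\calG}Z(g),\qquad Z(g)=\sum_{l=1}^n\{\zeta_l\xi_l(g)-s_l(g)\},
\]
where the $\zeta_l$ are independent uniform signs, independent of the points.

\bigskip\noindent\textbf{Step 3.} (One net)
Fix the $2n$ points, let $Q$ be their empirical measure, and write $\E_\zeta$ for expectation over the signs. As $|x_l|,|y_l|\le1$, we have $\xi_l^2\le(3|x_l|+3|y_l|)^2\le18s_l$. Hence for every $g\in\calG$,
\[
\E_\zeta e^{Z(g)/9}=\prod_{l=1}^n\cosh(\xi_l/9)\,e^{-s_l/9}\le\prod_{l=1}^ne^{\xi_l^2/162-s_l/9}\le1 .
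\]
Take a minimal cover of $\calF$ and pick one member of $\calF$ in each ball. Truncating these functions and attaching both signs gives a set $\calG_0\subset\calG$ of size at most $2e^H$, such that every $g\in\calG$ has some $g_0\in\calG_0$ with $\|g-g_0\|_{Q,2}\le2\varepsilon\|F\|_{Q,2}$. By Jensen's inequality,
\[
\E_\zeta\max_{g\in\calG_0}Z(g)\le9\log\sum_{g\in\calG_0}\E_\zeta e^{Z(g)/9}\le9(H+\log2).
\]
Each summand of $Z$ is $7$-Lipschitz in $x_l$ and in $y_l$ on $[-1,1]$. Therefore
\[
\frac1n|Z(g)-Z(g_0)|\le14\|g-g_0\|_{Q,1}\le28\varepsilon\|F\|_{Q,2}.
\]
So $n^{-1}\E_\zeta\sup_{g\in\calG}Z(g)\le9(H+\log2)/n+28\varepsilon\|F\|_{Q,2}$. Averaging over the points and using $\E\|F\|_{Q,2}\le\|F\|_{P,2}$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:proj}}

\begin{proof}
Each $h_i$ is the same function of $U_i$, and $\E h_i=2P\psi_0=0$. Given $U_i$, the vectors $\chi_{ij}$ with $j\ne i$ are i.i.d.\ with mean $h_i$. This gives $\Gamma=\E[\chi_{12}\chi_{13}']=\E[h_1h_1']$. It also gives the second bound, since $\E\|\chi_{12}\|^2\le4P\|\psi_0\|^2$.

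The residual $\rho_{ij}=\chi_{ij}-h_i-h_j$ has mean zero given $U_i$, and also given $U_j$. It is thus orthogonal to $h_i+h_j$, so $\E\|\rho_{ij}\|^2\le\E\|\chi_{ij}\|^2$. Residuals of two distinct unordered pairs are orthogonal as well, being independent if the pairs are disjoint and conditionally independent given $U_i$ if they share the node $i$. The first bound now follows from
\[
\EI\psi_0-\frac1n\sum_{j\in I}h_j=\frac1{n(n-1)}\sum_{i,j\in I,\ i<j}\rho_{ij}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Belloni et~al.(2018)]{BCCW18}
Belloni, A., V. Chernozhukov, D. Chetverikov, and Y. Wei (2018): ``Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework,'' \emph{Annals of Statistics}, 46, 3643--3675.

\bibitem[Cattaneo et~al.(2024)]{CFU24}
Cattaneo, M. D., Y. Feng, and W. G. Underwood (2024): ``Uniform inference for kernel density estimators with dyadic data,'' \emph{Journal of the American Statistical Association}, 119, 2695--2708.

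\bibitem[Chen and Chiang(2026)]{CC26}
Chen, K., and H. D. Chiang (2026): ``Cross-fitting-free debiased machine learning with multiway dependence,'' arXiv:2602.11333.

\bibitem[Chen and Kato(2020)]{CK20}
Chen, X., and K. Kato (2020): ``Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications,'' \emph{Probability Theory and Related Fields}, 176, 1097--1163.

\bibitem[Chernozhukov et~al.(2018)]{CCDDHNR18}
Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21, C1--C68.

\bibitem[Chernozhukov et~al.(2014)]{CCK14}
Chernozhukov, V., D. Chetverikov, and K. Kato (2014): ``Gaussian approximation of suprema of empirical processes,'' \emph{Annals of Statistics}, 42, 1564--1597.

\bibitem[Chiang et~al.(2021)Chiang, Ma, Rodrigue, and Sasaki]{CMRS}
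Chiang, H. D., Y. Ma, J. B. Rodrigue, and Y. Sasaki (2021): ``Dyadic double/debiased machine learning for analyzing determinants of free trade agreements,'' arXiv:2110.04365.

\bibitem[Davezies et~al.(2021)]{DDG21}
Davezies, L., X. D'Haultf{\oe}uille, and Y. Guyonvarch (2021): ``Empirical process results for exchangeable arrays,'' \emph{Annals of Statistics}, 49, 845--862.

\bibitem[Hoeffding(1948)]{H48}
Hoeffding, W. (1948): ``A class of statistics with asymptotically normal distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Hoeffding(1963)]{H63}
Hoeffding, W. (1963): ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Hong et~al.(2015)]{HMN15}
Hong, H., A. Mahajan, and D. Nekipelov (2015): ``Extremum estimation and numerical derivatives,'' \emph{Journal of Econometrics}, 188, 250--263.

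\bibitem[Kallenberg(2005)]{K05}
Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.

\bibitem[Lecu\'e and Mitchell(2012)]{LM12}
Lecu\'e, G., and C. Mitchell (2012): ``Oracle inequalities for cross-validation type procedures,'' \emph{Electronic Journal of Statistics}, 6, 1803--1837.

\bibitem[Liang et~al.(2015)]{LRS15}
Liang, T., A. Rakhlin, and K. Sridharan (2015): ``Learning with square loss: localization through offset Rademacher complexity,'' \emph{Conference on Learning Theory}, arXiv:1502.06134.

\bibitem[Newey and McFadden(1994)]{NM94}
Newey, W. K., and D. McFadden (1994): ``Large sample estimation and hypothesis testing,'' \emph{Handbook of Econometrics}, 4, 2111--2245.

\bibitem[Pakes and Pollard(1989)]{PP89}
Pakes, A., and D. Pollard (1989): ``Simulation and the asymptotics of optimization estimators,'' \emph{Econometrica}, 57, 1027--1057.

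\bibitem[Sen(1960)]{Sen60}
Sen, P. K. (1960): ``On some convergence properties of $U$-statistics,'' \emph{Calcutta Statistical Association Bulletin}, 10, 1--18.

\bibitem[Silverman(1976)]{S76}
Silverman, B. W. (1976): ``Limit theorems for dissociated random variables,'' \emph{Advances in Applied Probability}, 8, 806--819.

\bibitem[Wegkamp(2003)]{W03}
Wegkamp, M. (2003): ``Model selection in nonparametric regression,'' \emph{Annals of Statistics}, 31, 252--273.

\bibitem[Zhivotovskiy and Hanneke(2016)]{ZH16}
Zhivotovskiy, N., and S. Hanneke (2016): ``Localization of VC classes: beyond local Rademacher complexities,'' arXiv:1606.00922.

\end{thebibliography}
\end{document}
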